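# Hamiltonian Monte Carlo with boundary reflections: a short proof of the convergence bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chevallier, Pion and Cazals proved that Hamiltonian Monte Carlo (HMC) with boundary reflections is uniformly ergodic on a bounded convex domain with piecewise smooth boundary, when the target density is the restriction of a positive smooth function. The core of their result is that the whole domain is a small set. This paper gives a shorter proof under the same hypotheses, with a one-step minorisation and an explicit constant. The proof builds a trajectory from its two endpoints by one application of the contraction principle, then compares volumes by covering with cubes. A direct proof of detailed balance makes the convergence bound self-contained. The bound also extends to connected non-convex domains satisfying a uniform interior cone condition.

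**Key-words:** HMC, reflections, small set, uniform ergodicity, contraction principle

# 1 Introduction

## 1.1 Sampling in a bounded domain: the convergence question

**HMC with reflections.** To sample a density proportional to $e^{-U}$, HMC repeatedly gives a particle a Gaussian momentum and lets it move in the potential $U$. On a bounded domain $Q$, the particle is made to bounce off the boundary [1, 2]. The billiard walk of Gryazina and Polyak [3] is the analogue for the uniform distribution. Its trajectories are straight, so any two points of a convex domain are joined without reflection. A force bends the trajectories. One must then show that they still reach a prescribed point, that they stay inside $Q$, and that enough momenta lead to a given set.

**The convergence bound.** Chevallier, Pion and Cazals settled these points in [4, Theorem 4]: for convex $Q$, the one-step distributions from all starting points dominate a common nonzero measure. Their idea, which we keep, is that a fast trajectory aimed at an interior ball is almost straight, so that convexity keeps it in $Q$.

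Their proof studies the map from the initial momentum to the final position. It uses $C^2$ dependence of a rescaled flow on its parameters, a determinant estimate, a change of variables, and three lemmas. The first lemma confines the trajectory, and the second shows that the map is a diffeomorphism. The third shows that its image contains a ball, by the Jordan–Brouwer theorem and invariance of domain.

A convergence bound also appears in their journal paper [5]. Our comparisons refer to [4], the version we examined. Chalkis et al. [6] study a different reflective walk, with leapfrog steps, a log-concave target and a warm start.

**Related arguments without boundaries.** Cancès, Legoll and Stoltz [7] prove irreducibility of HMC, joining two points by a path of least action. For leapfrog HMC, Durmus, Moulines and Saksman [8] show that compact sets are small, using either a diffeomorphism or degree theory. The use of a Lipschitz bound in place of a Jacobian comes from this line of work; see also [9]. Bou-Rabee and Eberle [10] use trajectories with prescribed endpoints to construct couplings. Solving a two-point boundary value problem by successive approximations goes back to Picard [11].

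## 1.2 Contributions

The tools used here are classical. The simplification comes from running Picard's iteration on paths that lie in the domain. Its fixed point reaches the target and avoids the boundary by construction. The inequality that produces the fixed point also shows that the corresponding momenta occupy enough volume. More precisely:

1. Section 2 proves the theorem of [4] for bounded convex domains and positive smooth densities, with an explicit constant (Theorem 3). The minorisation uses no derivative of the flow, no determinant and no algebraic topology. We also prove the two standard facts that turn it into a convergence bound, so no result of [4] is assumed.

2. Section 3 treats connected domains in which every point sees a cube of a fixed size. An extension to non-convex domains was anticipated in [4, Remark 5].

**Remark 1.** *We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm on $\mathbb R^n$. For a path $x$, we set $\|x\|=\max_s\|x(s)\|$. The set $B(c,r)=\{y:\|y-c\|<r\}$ is an open cube, and $\nu_{c,r}$ is the uniform probability measure on it. Lebesgue measure is denoted $\lambda$.*

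# 2 Hamiltonian Monte Carlo with boundary reflections

The standing assumptions are those of [4]. The set $Q\subset\mathbb R^n$ is nonempty, bounded and open, with piecewise smooth boundary. The target $\pi$ has density proportional to $e^{-U}$ on $Q$, where $U$ is smooth on $\mathbb R^n$. In particular, there is a constant $K\ge1$ such that

$$\|\nabla U(a)\|\le K,\qquad \|\nabla U(a)-\nabla U(b)\|\le K\|a-b\|\qquad(a,b\in\overline Q).\tag{1}$$

Let $D$ be the Euclidean diameter of $Q$.

## 2.1 HMC with reflections

The Hamiltonian is $H(q,p)=U(q)+\frac12|p|^2$. The trajectory issued from $(q,p)\in Q\times\mathbb R^n$ solves

$$\ddot x=-\nabla U(x),\qquad x(0)=q,\qquad \dot x(0)=p$$

until it meets the boundary. A boundary point is *regular* if, near it, $Q=\{g<0\}$ for a smooth function $g$ with $\nabla g\ne0$. When the trajectory meets a regular point transversally, the normal component of its momentum changes sign and the motion continues. After any other contact, the trajectory is undefined.

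**Algorithm.** Fix a maximum number $M$ of reflections. One step from $q\in Q$ proceeds as follows.

1. Draw a travel time $t$ uniformly in $(0,1)$.
2. Draw an independent momentum $p\sim\mathcal N(0,I_n)$.
3. If the trajectory is defined on $[0,t]$, has at most $M$ reflections and ends in $Q$, move to its endpoint. Otherwise stay at $q$.

Let $P_{\pi,t}$ be the kernel of steps 2 and 3. The kernel of the walk is $P_\pi=\int_0^1P_{\pi,t}\,dt$.

## 2.2 Measure invariance via detailed balance

This subsection serves to identify the limit of the walk. It follows the classical variational argument for systems with collisions; see for example [12].

Let $\Gamma_t$ be the set of pairs $(q,p)$ accepted in step 3. For such a pair, let $(q_t,p_t)$ be the state at time $t$, and put $\Psi(q,p)=(q_t,-p_t)$.

**Lemma 1.** *The set $\Gamma_t$ is open, and $\Psi$ is a smooth involution of $\Gamma_t$ that preserves $H$ and Lebesgue measure.*

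*Proof.* At a reflection, $g(x(s))$ vanishes with nonzero derivative. Apply the implicit function theorem to the reflections in order. Each of them persists under a small change of $(q,p)$, at a time and place that vary smoothly. Away from these times the trajectory is at positive distance from the boundary, so no new contact appears. Hence $\Gamma_t$ is open and $\Psi$ is smooth. The same holds jointly in $(t,q,p)$, so the kernels above are measurable.

A trajectory run backwards is a trajectory with the same number of reflections. Thus $\Psi$ is an involution of $\Gamma_t$. The energy $H$ is conserved along each arc and at each reflection, and it is even in $p$.

Now consider the action $S(q,p)=\int_0^t\big(\frac12|\dot x|^2-U(x)\big)\,ds$. By integration by parts and the equation of motion, an arc between times $a$ and $b$ contributes

$$\big[\dot x\cdot dX-H\,ds\big]_{s=a}^{s=b}$$

to $dS$. Here $dX$ and $ds$ are the differentials of the position and time of an end of the arc. At a reflection, the terms from the two adjacent arcs cancel: $H$ is unchanged, the jump of $\dot x$ is normal to the boundary, and $dX$ is tangent to it. Therefore

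$$dS=p_t\cdot dq_t-p\cdot dq.$$

Taking the exterior derivative shows that $(q,p)\mapsto(q_t,p_t)$ preserves $\sum_i dp^{(i)}\wedge dq^{(i)}$. It therefore preserves the $n$-th power of this form, and has Jacobian $1$. The Jacobian of the involution $\Psi$ thus has absolute value $1$. □

**Theorem 1.** *The kernels $P_{\pi,t}$ and $P_\pi$ satisfy detailed balance: if $q\sim\pi$ and $q'$ is the next point, then $(q,q')$ and $(q',q)$ have the same law. In particular, $\pi$ is invariant.*

*Proof.* Fix $t$ and extend $\Psi$ by the identity outside $\Gamma_t$. Then $q'$ is the position component of $\Psi(Z)$, where $Z=(q,p)$ has density proportional to $e^{-H}$. By Lemma 1, $\Psi(Z)$ has the same law as $Z$. Since $\Psi$ is an involution, $(Z,\Psi(Z))$ has the same law as $(\Psi(Z),Z)$. Keeping only the positions gives the claim for $P_{\pi,t}$, and averaging over $t$ gives it for $P_\pi$. □

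## 2.3 Convergence result

We first recall Doeblin's criterion [13].

**Definition 1.** *The set $Q$ is small if there are an integer $n_0\ge1$, a real $\epsilon>0$ and a probability measure $\nu$ such that $P_\pi^{n_0}(q,\cdot)\ge\epsilon\nu$ for all $q\in Q$.*

**Theorem 2.** *If $Q$ is small, then $\|P_\pi^k(q,\cdot)-\pi\|_{TV}\le(1-\epsilon)^{\lfloor k/n_0\rfloor}$ for all $q\in Q$ and $k\ge0$.*

*Proof.* The kernel $R(q,\cdot)=P_\pi^{n_0}(q,\cdot)-\epsilon\nu$ is nonnegative and has mass $1-\epsilon$. For any probability measure $\mu$, Theorem 1 gives $\mu P_\pi^{n_0}-\pi=(\mu-\pi)R$. So each block of $n_0$ steps multiplies the distance to $\pi$ by at most $1-\epsilon$. The remaining steps do not increase it. □

The main theorem is [4, Theorem 4], with an explicit constant. The bounded gradient required there is part of (1). For $0<r\le\frac12$, put

$$\epsilon(r)=\int_0^{\sqrt{r/K}}\Big(\frac r{3t}\Big)^n e^{-D^2/(2t^2)}\,dt>0.$$

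**Theorem 3.** *If $Q$ is convex, then $Q$ is small, with $n_0=1$. More precisely, if $B(c,2r)\subset Q$ and $0<r\le\frac12$, then*

$$P_\pi(q,\cdot)\ge\epsilon(r)\,\nu_{c,r}\tag{2}$$

*for every $q\in Q$. Consequently, $\|P_\pi^k(q,\cdot)-\pi\|_{TV}\le(1-\epsilon(r))^k$.*

*Proof.* Fix $q\in Q$ and a time $t>0$ with $Kt^2\le r$. We join $q$ to each $y\in B(c,r)$ by a trajectory inside $Q$, and then measure the momenta used.

Let $\mathcal P$ be the complete metric space of continuous paths $x:[0,1]\to\overline Q$. For $x\in\mathcal P$, set

$$e_x(s)=t^2\int_0^s(s-u)\,\nabla U(x(u))\,du.$$

Since $\int_0^s(s-u)\,du\le s/2$ and $Kt^2\le r\le\frac12$, the bounds (1) give

$$\|e_x(s)\|\le\tfrac12 rs,\qquad\|e_x-e_{\tilde x}\|\le\tfrac14\|x-\tilde x\|.\tag{3}$$

**The trajectory.** For $y\in B(c,r)$, define

$$(T_yx)(s)=(1-s)\,q+s\,y+\big(s\,e_x(1)-e_x(s)\big).$$

By (3), the last term has norm at most $rs$. Hence $(T_yx)(s)=(1-s)q+sw$ for some $w\in B(c,2r)$, and this point lies in $Q$ by convexity. So $T_y$ maps $\mathcal P$ into itself. Again by (3),

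$$\|T_yx-T_{\tilde y}\tilde x\|\le\|y-\tilde y\|+\tfrac12\|x-\tilde x\|.\tag{4}$$

Taking $\tilde y=y$ shows that $T_y$ is a contraction. Its fixed point $x_y=T_yx_y$ takes values in $Q$. Applying (4) to two fixed points gives

$$\|x_y-x_{\tilde y}\|\le2\|y-\tilde y\|.\tag{5}$$

The fixed point equation yields $x_y(0)=q$, $x_y(1)=y$ and $\ddot x_y=-t^2\nabla U(x_y)$. Thus $s\mapsto x_y(s/t)$ is a trajectory that goes from $q$ to $y$ in time $t$ without touching the boundary. Its initial momentum is

$$p(y)=\frac{y+e_{x_y}(1)-q}{t}.$$

By uniqueness for the initial value problem, the algorithm moves to $y$ when it draws $t$ and $p(y)$.

**The momenta.** The point $y+e_{x_y}(1)$ lies in $B(c,2r)\subset Q$, so $|p(y)|\le D/t$. By (3) and (5),

$$t\,\|p(y)-p(\tilde y)\|\ge\|y-\tilde y\|-\tfrac14\|x_y-x_{\tilde y}\|\ge\tfrac12\|y-\tilde y\|.\tag{6}$$

Let $A\subset B(c,r)$ be a Borel set, and let $E$ be the set of momenta with $|p|\le D/t$ for which the step ends in $A$. The map $y\mapsto p(y)$ sends $A$ into $E$. So (6) and Lemma 2 below give $\lambda(E)\ge(2t)^{-n}\lambda(A)$. The standard Gaussian density is at least $3^{-n}e^{-|p|^2/2}$, and $\lambda(A)=(2r)^n\nu_{c,r}(A)$. Therefore

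$$P_{\pi,t}(q,A)\ge3^{-n}e^{-D^2/(2t^2)}\lambda(E)\ge\Big(\frac r{3t}\Big)^ne^{-D^2/(2t^2)}\,\nu_{c,r}(A).$$

Integrating over $0<t\le\sqrt{r/K}<1$ proves (2). The convergence bound follows from Theorem 2. □

**Remark 2.** *The proof of (2) uses $U$ only through (1), and uses no trajectory that touches the boundary. Hence (2) holds for every $M$, and for any convention about corners and tangential contacts.*

### 2.3.1 Lemma used in the proof

**Lemma 2.** *Let $A,E\subset\mathbb R^n$ be Borel sets, and let $C>0$. Suppose that $f:A\to E$ satisfies $\|y-\tilde y\|\le C\|f(y)-f(\tilde y)\|$ for all $y,\tilde y\in A$. Then $\lambda(A)\le C^n\lambda(E)$.*

*Proof.* Cover $E$ by countably many axis-parallel cubes, of sides $\delta_i$. The preimage of the $i$-th cube has diameter at most $C\delta_i$ in the maximum norm, so it lies in a closed cube of side $C\delta_i$. Hence $\lambda(A)\le C^n\sum_i\delta_i^n$. The infimum of $\sum_i\delta_i^n$ over all such covers is $\lambda(E)$. □

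# 3 Application: non-convex domains

Say that $q$ *sees* a set if every segment from $q$ to a point of that set lies in $Q$. The proof of Theorem 3 used convexity once, to place $(1-s)q+sw$ in $Q$. It therefore shows, without convexity, that **(2) holds whenever $q$ sees $B(c,2r)$** and $0<r\le\frac12$.

We now chain this estimate, much as Gryazina and Polyak chain straight segments for the billiard walk [3, Theorem 2].

**Theorem 4.** *Under the standing assumptions of Section 2, suppose that $Q$ is connected. Suppose also that, for some $0<r\le\frac12$, every $q\in Q$ sees a cube $B(c_q,2r)$. Then $Q$ is small, and the bound of Theorem 2 holds.*

*Proof.* The set $F=\{y:B(y,r)\subset Q\}$ is a compact subset of $Q$, and it contains every $B(c_q,r)$. By (2), $P_\pi(q,F)\ge\epsilon(r)$ for all $q\in Q$.

Cover $F$ by finitely many closed cubes contained in $Q$, and join them by paths in $Q$. This gives a compact connected set $G$ with $F\subset G\subset Q$. Choose $0<\rho\le\frac12$ such that $B(y,2\rho)\subset Q$ for all $y\in G$. Cover $G$ by cubes $B(c_i,\rho/2)$, $1\le i\le N$, with centres in $G$.

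Call $i$ and $j$ adjacent if their cubes meet, allowing $i=j$. In that case $B(c_i,\rho)\subset B(c_j,2\rho)$. The latter cube is convex and contained in $Q$, so each of its points sees it. By (2),

$$P_\pi(y,\cdot)\ge\epsilon(\rho)\,\nu_{c_j,\rho}\qquad\text{for all }y\in B(c_i,\rho).$$

Since $G$ is connected, so is the adjacency graph. Using loops, every index is joined to $1$ by a walk with exactly $N$ edges. Iterating the last inequality along such a walk gives $P_\pi^N(y,\cdot)\ge\epsilon(\rho)^N\nu_{c_1,\rho}$ for all $y\in F$. Hence

$$P_\pi^{N+1}(q,\cdot)\ge\epsilon(r)\,\epsilon(\rho)^N\,\nu_{c_1,\rho}\qquad\text{for all }q\in Q.\qquad\square$$

**Remark 3.** *The visibility hypothesis follows from the uniform interior cone condition: every point of $Q$ is the apex of a cone that lies in $Q$ and is congruent to a fixed bounded circular cone. Such a cone contains a Euclidean ball of fixed radius, hence a cube of fixed size, and its apex sees that cube.*

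# 4 Conclusion

For a positive smooth density on a bounded convex domain, the minorisation for HMC with reflections follows from the two estimates (3) and one fixed point. Taking the endpoint as the parameter removes the need to invert the flow or to determine its image. It also isolates the role of convexity, which leads to Theorem 4.

The constant $\epsilon(r)$ is explicit but very small in high dimension, and we claim no polynomial mixing time. Like the proof in [4], ours discards every trajectory that reflects. Explaining the speed observed in the experiments of [4] will presumably require using those trajectories.
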